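# Decomposing GR(1) Games with Arbitrary Liveness Guarantees for Parallel Synthesis

Claude

*Autonomous unpublished manuscript*

*Abstract*— The cost of synthesis from GR(1) specifications grows with the number of liveness guarantees, which makes it attractive to treat the guarantees in parallel. Dathathri and Murray showed that a game with $n$ guarantees splits into $n+1$ independent reachability games if every guarantee holds in exactly one state. We give a decomposition without this hypothesis. Suppose the game has $N$ states, $m$ liveness assumptions and $n\ge2$ guarantees, the smallest of which holds in $b\ge1$ states. Then $n-1$ workers, each storing a constant number of sets, compute the winning set in at most $2b$ rounds. The parallel time is $\mathcal O(mN^2)$ next-step computations, which is the standard bound for a single reachability game. If just one guarantee is a singleton, $n$ independent reachability games on at most $2N$ states suffice. We also prove lower bounds for algorithms that use the predecessor operator as a monotone black box. In that model, the number of next-step computations is optimal up to a logarithmic factor, even for singleton guarantees. The number of rounds needed to attain our parallel time is optimal, in the worst case, up to a squared logarithmic factor.

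## I. INTRODUCTION

Many tasks for a robot consist of goals that must be met again and again while other agents move in the same workspace. The *Generalized Reactivity (1)* (GR(1)) fragment of temporal logic expresses such a task as a game. The system must meet each of $n$ liveness guarantees infinitely often, provided that the environment does the same for each of $m$ liveness assumptions [2].

The usual symbolic algorithm evaluates three nested fixpoints, and its number of next-step computations is cubic in the number $N$ of states [3]. Memoization [4] lowers this to $\mathcal O(nmN^2)$ [2], but keeps up to $\mathcal O(nmN)$ sets in memory. Dathathri and Murray [1] showed that when every guarantee is a singleton, the game can be solved through $n+1$ independent reachability games. Each takes $\mathcal O(mN^2)$ next-step computations without memoization, and they can run in parallel.

The singleton hypothesis is restrictive. The goal "the robot is at the charging station" already violates it, since it holds for many positions of the other agents. Two extensions are left open in [1]. The first is the case of only one singleton guarantee, for which a full decomposition was not expected. The second is parallel decomposition in more general settings.

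Several earlier results bear on these questions. For games without assumptions, the outer loop is known to take $\mathcal O(b)$ iterations, where $b$ is the size of the smallest guarantee [5, Prop. 3.1]. Solving all the reachability games afresh in each iteration would, however, multiply their cost by $b$. We avoid this by looking first for small regions won by the opponent, an idea from [6]. We also double the size of the search and charge its cost to the states removed, as the explicit algorithms of [5], [7] do. The algorithm of [5] solves GR(1) games on graphs in time $\mathcal O(nmN^{2.5})$. For parity games and nested fixpoints, sequential symbolic algorithms with little storage or with truncated iterations appear in [8], [9], [10]. Parys [11] proved that a fixpoint with one alternation requires $\Omega(N^2/\log N)$ evaluations of a black-box monotone function.

Our main contribution is a decomposition of every GR(1) game that keeps the parallel time and storage bounds of the singleton case and uses at most $2b$ rounds (Theorem 5). With one singleton guarantee, it needs no communication before the end (Corollary 6). We then prove two lower bounds for black-box algorithms. The first extends Parys's bound to $\Omega(nmN^2/\log(mN))$, for randomized algorithms and singleton guarantees (Theorem 7). The second shows that there are games on which nearly $b$ rounds are needed to gain more than a logarithmic speed-up from the workers (Theorem 8).

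## II. PRELIMINARIES

### A. Game Structures

A *game structure* consists of a set $\Sigma$ of $N$ states and, for each $s\in\Sigma$, a family $\mathcal M(s)$ of subsets of $\Sigma$ called *moves*. At $s$ the environment picks $K\in\mathcal M(s)$, and the system picks the next state from $K$. A player with nothing to pick loses. The structures of [1], [2] are a special case, in which each valid input contributes the set of states that valid outputs can produce.

The *controllable predecessor* operator is
$$\mathrm{Pre}(S)=\{s: K\cap S\neq\emptyset\text{ for all }K\in\mathcal M(s)\}.$$
It is monotone. Conversely, every monotone map $f$ on subsets of $\Sigma$ is the operator of the structure with $\mathcal M(s)=\{\Sigma\setminus S: s\notin f(S)\}$.

### B. Generalized Reactivity (1)

We identify Boolean formulas with sets of states. In a GR(1) game the system wins the infinite plays that satisfy
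$$\bigwedge_{i=1}^m\Box\Diamond A_i\;\to\;\bigwedge_{j=1}^n\Box\Diamond G_j .$$
The *winning set* $W$ consists of the states from which the system has a winning strategy.

We take $m\ge1$, since the *trivial assumption* $\Sigma$ can always be added. In the upper bounds we take $n\geq2$, since a guarantee can be repeated. Let $G_1$ be a smallest guarantee, called the *pivot*, and put $b=|G_1|$. We assume $b\ge1$, as otherwise the game is a reachability game with empty target.

### C. Cost Model

A *step* is one evaluation of $\mathrm{Pre}$. A parallel algorithm has $P$ *workers* and proceeds in *rounds*. Within a round, each worker computes alone and chooses its steps adaptively. Between rounds, the workers may exchange any information. The *span* is the sum, over the rounds, of the largest number of steps taken by a worker in that round.

Storage is counted in sets of states, excluding the given $A_i$ and $G_j$. Apart from steps, our algorithms use only counters and a proportional number of Boolean operations and equality tests on sets.

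A *black-box algorithm* knows $\Sigma$ and the sets $A_i,G_j$, learns about the moves only through steps, and must be correct for every game structure. The fixpoint algorithms of [1]–[4] and the algorithms below are of this kind.

## III. DECOMPOSITION FOR ARBITRARY LIVENESS GUARANTEES

### A. Reachability Games

As in [1], the *reachability game* with target $S$ has the winning condition $\bigwedge_i\Box\Diamond A_i\to\Diamond S$, and is won as soon as $S$ is entered. We write $\mathrm{Reach}(S)$ for its winning set.

For $Y\subseteq Z\subseteq\Sigma$, we call $Y$ *closed in $Z$* if

- **(C1)** $Z\cap\mathrm{Pre}(Y)\subseteq Y$, and
- **(C2)** for each $i$, no nonempty $E\subseteq Z\setminus(Y\cup A_i)$ satisfies $E\subseteq\mathrm{Pre}(Y\cup E)$.

When $Z=\Sigma$ we simply say *closed*. Closedness is tested by the iteration
$$X_i^0=Z,\qquad X_i^{\tau+1}=Y\cup\Big(Z\cap\big(\mathrm{Pre}(Y)\cup(\mathrm{Pre}(X_i^\tau)\setminus A_i)\big)\Big).\tag{1}$$
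These sets decrease and contain $Y$. By $\tau=|Z\setminus Y|$ they therefore reach the greatest fixpoint $X_i^\infty$ of (1).

The set $Y$ is closed in $Z$ if and only if $X_i^\infty=Y$ for all $i$. Indeed, $X_i^\infty$ contains $Z\cap\mathrm{Pre}(Y)$ and every $E$ that violates (C2) for $i$. Conversely, if (C1) holds and $X_i^\infty\ne Y$, then $E=X_i^\infty\setminus Y$ violates (C2).

The next claim restates the standard fixpoint characterizations [2], [3].

*Claim 1:*

(a) $\mathrm{Reach}(S)$ is the least closed set containing $S$, and $\mathrm{Reach}(S)\subseteq S\cup\mathrm{Pre}(\mathrm{Reach}(S))$.

(b) $W$ is closed, $W\subseteq\mathrm{Pre}(W)$, and $W$ is the largest set $Z$ such that $Z\subseteq\mathrm{Reach}(G_j\cap\mathrm{Pre}(Z))$ for all $j$.

### B. Bounded Horizons

We now stop (1) after $h$ iterations, and call $h$ the *horizon*. For fixed $Z$, put $\Phi_h(Y)=\bigcup_iX_i^h$. This map is monotone, and $\Phi_h(Y)\supseteq Y$. For $S\subseteq Z$, let $\mathrm{Reach}^h_Z(S)$ be its least fixpoint containing $S$. Iterating $\Phi_h$ from $S$ computes this set with a constant number of stored sets and at most
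$$(N+1)(mh+1)\le4mNh\tag{2}$$
steps.

*Claim 2:* Let $S\subseteq Z$ and $Y=\mathrm{Reach}^h_Z(S)$.

(a) $Y$ is closed in $Z$. It is contained in every $Y'\supseteq S$ that is closed in $Z$ and has $|Z\setminus Y'|\le h$.

(b) If $h\ge N$, then $Y\subseteq\mathrm{Reach}(S)$.

(c) If $W\subseteq Z$ and $S=G_j\cap Z\cap\mathrm{Pre}(Z)$, then $W\subseteq Y$.

### C. Generalized Reactivity (1) Games

For a nonempty set $J$ of guarantee indices, the procedure $\mathrm{SOLVE}(Z,J)$ starts with $h=1$ and repeats the following *pass*.

1. Compute $Z'=\bigcap_{j\in J}\mathrm{Reach}^h_Z\big(G_j\cap Z\cap\mathrm{Pre}(Z)\big)$.
2. If $Z'\ne Z$, set $Z\leftarrow Z'$ and $h\leftarrow1$. We call this an *update*.
3. Otherwise, double $h$ if $h<N$, and return $Z$ if $h\geq N$.

*Claim 3:* Suppose SOLVE starts from a set containing $W$.

(a) The variable $Z$ always contains $W$. The returned set satisfies $Z\subseteq\mathrm{Reach}(G_j\cap Z\cap\mathrm{Pre}(Z))$ for all $j\in J$.

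(b) If $d$ states have been deleted by the end of some update, at most $20|J|mNd$ steps have been taken up to that point. A complete run that deletes $d$ states takes fewer than $20|J|mN(d+N)$ steps.

The following claim lets the workers combine their results once they agree on the pivot.

*Claim 4:* Let $U\subseteq G_1$ and $Y=\mathrm{Reach}(U)$. If $U\subseteq\mathrm{Reach}(G_j\cap\mathrm{Pre}(Y))$ for $j=2,\dots,n$, then $Y\subseteq W$.

Claims 1–4 are proved in Appendix I.

**The parallel algorithm.** Put $T=\lceil80mN^2/b\rceil$. The computation is divided into *epochs*. An epoch begins with a common set $Z$, initially $\Sigma$, from which worker $j\in\{2,\dots,n\}$ starts $\mathrm{SOLVE}(Z,\{1,j\})$. In each round, every worker continues its run for $T$ steps or until it returns. Let $Z_j$ be the current set of worker $j$ at the end of the round. The first applicable rule below is then used.

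1. If some worker has returned a set disjoint from $G_1$, output that set.
2. If $G_1\cap Z_j\ne G_1\cap Z$ for some $j$, choose one such $j$ and begin a new epoch from $Z\leftarrow Z_j$.
3. If all workers have returned, output $Z_2$.
4. Otherwise, continue the epoch.

## IV. STRATEGY FOR GR(1) FROM THE WINNING SET

Once $W$ is known, the $n$ reachability games with targets $G_j\cap\mathrm{Pre}(W)$ are independent. By Claim 1(b), each is won from all of $W$. They can be solved in one further round of span $\mathcal O(mN^2)$.

Their strategies are chained as in [1], [2]. The controller keeps an index $j$ and follows the $j$th strategy until it is at a target state. It then answers the next move with a state of $W$ and advances $j$ cyclically. On an infinite play, either $j$ advances infinitely often and all guarantees are met, or one reachability strategy is followed forever and some assumption fails. Our storage bounds concern the computation of $W$ and do not count the controller.

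## V. DISCUSSION

In general the guarantees interact. A state lost because of one guarantee may be a target for another, and the losses can cascade. Claim 4 shows that the workers only need to agree on the pivot. A worker can thus keep its deletions to itself until it loses a pivot state, and at most $b$ epochs end in this way.

The restarts discard the work of all workers but one, yet they are cheap. By Claim 3(b), the time that a worker has spent up to an update is paid for by the states it has deleted. The worker that ends an epoch makes its deletions permanent. Since the workers run side by side, these deletions pay for all but the last round of the epoch.

The lower bounds below use general families of moves. They do not rule out faster algorithms that inspect the transition relation, or that exploit a restricted format such as turn-based graphs or states that record the last input.

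## VI. RESULTS

*Theorem 5:* Consider a GR(1) game with $N$ states, $m\ge1$ assumptions and $n\ge2$ guarantees, the smallest of size $b\ge1$. The parallel algorithm computes $W$ with $n-1$ workers, in at most $2b$ rounds, and with span at most $162\,mN^2$. Each worker stores $\mathcal O(1)$ sets. If $b=1$, the algorithm takes one round.

The next corollary weakens the hypothesis of [1, Lemma 3] from $n$ singleton guarantees to one. It also obtains the step bound of memoization with constant storage.

*Corollary 6:* Let $n\geq 2$.

(a) If one guarantee is a singleton, then $W$ is determined by $n$ independent reachability games, each with $m$ assumptions and at most $2N$ states.

(b) For arbitrary guarantees, a single worker computes $W$ in fewer than $40\,nmN^2$ steps while storing $\mathcal O(1)$ sets.

Both statements are proved in Appendix II.

In the lower bounds, the algorithm only has to decide whether a given state lies in $W$. It may be randomized, with error probability at most $1/3$, and its storage is unlimited. We take $N\ge2$ and let $c>0$ be a sufficiently small absolute constant.

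*Theorem 7:* Let $1\le n\le N/2$, $m\geq1$ and $\log(mN)\le cN$. Every black-box algorithm needs at least
$$\frac{c\,nmN^2}{\log(mN)}$$
steps in the worst case on games with $N$ states, $m$ assumptions and $n$ singleton guarantees.

Thus the span in Theorem 5 is optimal up to a logarithmic factor for its number of workers. In this range, the singleton games of [1] are nearly as hard, in black-box steps, as arbitrary GR(1) games.

*Theorem 8:* Let $n,P\ge1$ and $\lambda=\log(nNP)\le cN$. Consider games with $N$ states, the trivial assumption and $n$ guarantees, each of size at least $N/2$. Every black-box algorithm for these games with $P$ workers and at most $cN/\lambda^2$ rounds has worst-case span at least $c\,nN^2/\lambda$.

One worker solves these games in $\mathcal O(nN^2)$ steps by Corollary 6(b), so with this few rounds the other workers gain only a factor $\mathcal O(\lambda)$. Taking $n=P=N$ shows that no black-box algorithm attains the span of Theorem 5 on all games with $n$ workers and $o(b/\log^2b)$ rounds.

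Appendix III constructs the hard games. Theorems 7 and 8 are proved in Appendices IV and V.

## VII. CONCLUSION

Every GR(1) game can be distributed over its guarantees within the step and storage bounds of one reachability game per worker. The size of the smallest guarantee bounds the number of rounds, and one singleton guarantee is enough for full independence. In the black-box model, the worst-case bounds on steps and rounds are tight up to logarithmic factors. Closing these gaps remains open, and the algorithm has not been evaluated experimentally.

## APPENDIX I
## PROOFS OF CLAIMS 1–4

*Proof of Claim 1:* (a) Put $R=\mathrm{Reach}(S)$. Condition (C1) is immediate. If $E$ misses $A_i$ and $E\subseteq\mathrm{Pre}(R\cup E)$, the system can keep the play in $E$ until it enters $R$. A play that stays in $E$ violates an assumption, so $E\subseteq R$. Hence $R$ is closed. The first move of a winning strategy shows that $R\setminus S\subseteq\mathrm{Pre}(R)$.

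Now let $Y\supseteq S$ be closed, and consider (1) with $Z=\Sigma$. Every $s\notin Y$ lies in $X_i^\tau\setminus X_i^{\tau+1}$ for some $\tau$. Then either $s\in A_i$, or the environment has a move disjoint from $X_i^\tau\supseteq Y$. By induction on $\tau$, the environment can force a visit to $A_i$ while avoiding $Y$, unless the system gets stuck. By (C1) it can always make one more move that avoids $Y$. It wins by doing so for $i=1,\dots,m$ in turn, forever. Hence $R\subseteq Y$.

(b) The winning condition does not depend on finite prefixes. So $\mathrm{Reach}(W)=W$, which makes $W$ closed, and a winning strategy keeps the play in $W$. The latter gives $W\subseteq\mathrm{Pre}(W)$, and shows that the same strategy wins the reachability game with target $G_j\cap\mathrm{Pre}(W)$. If $Z$ satisfies the stated inclusions, the construction of Section IV, with $Z$ in place of $W$, wins from $Z$. ∎

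*Proof of Claim 2:* (a) Since $Y\subseteq X_i^\infty\subseteq X_i^h\subseteq\Phi_h(Y)=Y$, the set $Y$ is closed in $Z$. For $Y'$, the iteration (1) reaches its limit $Y'$ within $h$ iterations. So $Y'$ is a fixpoint of $\Phi_h$ containing $S$, and $Y\subseteq Y'$.

(b) By monotonicity of $\mathrm{Pre}$, the intersection of $Z$ with a closed set is closed in $Z$. Apply (a) to $Y'=Z\cap\mathrm{Reach}(S)$.

(c) We show that $Y\cap W$ is closed. We have $\mathrm{Pre}(Y\cap W)\subseteq\mathrm{Pre}(W)\subseteq W\subseteq Z$, so (C1) for $Y$ in $Z$ gives $\mathrm{Pre}(Y\cap W)\subseteq Y\cap W$.

Let $E$ miss $(Y\cap W)\cup A_i$ and satisfy $E\subseteq\mathrm{Pre}((Y\cap W)\cup E)$. Condition (C2) for $W$, applied to $E\setminus W$, gives $E\subseteq W$. Then $E\subseteq Z\setminus(Y\cup A_i)$, and (C2) for $Y$ in $Z$ gives $E=\emptyset$.

The closed set $Y\cap W$ contains $G_j\cap\mathrm{Pre}(W)$. By Claim 1 it contains $W$. ∎

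*Proof of Claim 3:* Part (a) follows from Claim 2(c) and 2(b).

For (b), a pass with horizon $h$ takes at most $5|J|mNh$ steps by (2). The passes with horizons $1,2,4,\dots,h$ together take fewer than $10|J|mNh$.

An update with horizon $h$ deletes at least $h/2$ states. This is clear for $h=1$. For $h\ge2$, let $Y=\mathrm{Reach}^h_Z(S)\neq Z$ be one of the sets computed in the pass. If $|Z\setminus Y|\le h/2$, then $\mathrm{Reach}^{h/2}_Z(S)\subseteq Y$ by Claim 2(a). The preceding pass would then have been an update, which it was not.

So each update, together with the passes leading to it, costs at most $20|J|mN$ steps per deleted state. The passes after the last update have $h<2N$ and cost fewer than $20|J|mN^2$ steps. ∎

*Proof of Claim 4:* By Claim 1(a), $Y\subseteq\mathrm{Reach}(G_j\cap\mathrm{Pre}(Y))$ for $j\ge2$. Put $S=G_2\cap\mathrm{Pre}(Y)$. As $Y$ is closed, we have $S\subseteq Y$ and $\mathrm{Reach}(S)\subseteq Y$. Hence
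$$U\subseteq\mathrm{Reach}(S)\subseteq S\cup\mathrm{Pre}(\mathrm{Reach}(S))\subseteq\mathrm{Pre}(Y).$$
Thus $U\subseteq G_1\cap\mathrm{Pre}(Y)$, which gives the inclusion for $j=1$. Claim 1(b) now yields $Y\subseteq W$. ∎

## APPENDIX II
## PROOFS OF THEOREM 5 AND COROLLARY 6

*Proof of Theorem 5:*

*a) Correctness:* By Claim 3(a), all the sets $Z$ and $Z_j$ contain $W$. A set output under rule 1 is contained in $\mathrm{Reach}(\emptyset)\subseteq W$, so it equals $W$.

Under rule 3, put $U=G_1\cap Z$ and $Y=\mathrm{Reach}(U)$. Every worker has $G_1\cap Z_j=U$, so Claim 3(a) gives $Z_j\subseteq Y$. It also gives
$$U\subseteq Z_j\subseteq\mathrm{Reach}(G_j\cap\mathrm{Pre}(Z_j))\subseteq\mathrm{Reach}(G_j\cap\mathrm{Pre}(Y)).$$
By Claim 4, $Z_2\subseteq Y\subseteq W$.

*b) Rounds and span:* Each epoch except the last removes a state from $G_1\cap Z$, so there are at most $b+1$ epochs.

Suppose an epoch lasts $e$ rounds, ends under rule 2, and removes $d$ states from $Z$. The chosen worker first lost a pivot state in round $e$, so it had taken at least $(e-1)T$ steps by that update. Claim 3(b) gives
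$$(e-1)T\le40mNd.$$
Suppose the last epoch starts from $Z$ and lasts $e$ rounds. If $e>1$, some worker was still running after $e-1$ rounds. So in either case
$$(e-1)T<40mN(|Z|+N).$$
The numbers $d$ and this last $|Z|$ add up to $N$. Summing over the epochs gives $\sum(e-1)T<80mN^2\le bT$, and hence $\sum(e-1)\le b-1$. There are therefore at most $2b$ rounds, and the span is at most $2bT\le162\,mN^2$.

If $b=1$, every worker returns within the first round. Either one of them has lost the pivot state, and rule 1 applies, or rule 3 applies.

*c) Storage:* A worker keeps the common set, its own set and the working sets of one pass. Unions over $i$ and intersections over $j$ are accumulated one term at a time, so a constant number of sets suffices. ∎

*Proof of Corollary 6:* (a) Let $G_1=\{g\}$ and $Y=\mathrm{Reach}(\{g\})$. The first game has target $\emptyset$. For $j=2,\dots,n$, game $j$ is played on $\Sigma\times\{0,1\}$, with moves and assumptions inherited from $\Sigma$. The bit becomes $1$ on any move from a state of $G_j$ and is never reset. The target is $(g,1)$.

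The state $(s,1)$ is winning exactly when $s\in Y$. The state $(g,0)$ is winning exactly when
$$g\in\mathrm{Reach}(G_j\cap\mathrm{Pre}(Y)).\tag{3}$$
Indeed, under a winning strategy the first visit to $G_j$ must be in $\mathrm{Pre}(Y)$. Conversely, from $G_j\cap\mathrm{Pre}(Y)$ the system can move into $Y\times\{1\}$.

Claim 1(b) gives $W\subseteq Y$, and shows that $g\in W$ implies (3) for all $j$. If (3) holds for all $j\geq2$, then $W=Y$ by Claim 4. Otherwise $g\notin W$, so $G_1\cap\mathrm{Pre}(W)=\emptyset$ and $W=\mathrm{Reach}(\emptyset)$.

(b) Run $\mathrm{SOLVE}(\Sigma,\{1,\dots,n\})$ and apply Claims 3 and 1(b). ∎

## APPENDIX III
## A FAMILY OF HARD GAMES

The games below contain hidden chains of small sets in which the system can block an assumption. Each set becomes useful only after the previous one has been won, and finding it requires an unordered search.

The parameters are $N$, a number $n'\le N/2$ of chains, a number $m'$ of assumptions, and a step budget $Q\ge m'$. Put
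$$k=\lceil\log_{4/3}(40QN)\rceil,\qquad\rho=\lfloor N/(2000k)\rfloor,\qquad\Gamma=\rho m'k .$$
We assume $\rho\ge1$. Then $\rho\Gamma=\Theta(m'N^2/k)$ and $\rho\Gamma\le m'N^2$.

*a) States and assumptions:* A set of size $128k$ has subsets $V_1,\dots,V_{m'}$ of size $4k$ whose pairwise intersections have size at most $k$. To see this, view a word of length $4k$ over $32$ letters as a set of position–letter pairs. A given word agrees in more than $k$ positions with at most $2^{4k}32^{3k}=32^{4k}/2^k$ words. A greedy choice therefore yields at least $2^k\ge m'$ suitable words.

The states are:

- *terminals* $t_1,\dots,t_{n'}$;
- for $p=1,\dots,2\rho$, a *block* $B_p=C_p\cup L_p$, where $C_p$ has $128k$ states and carries copies $V_{i,p}$ of the sets $V_i$, and $L_p$ is a linearly ordered set of $k$ further states;
- a *marker* $v'$ for each state $v$ of each $C_p$, where $D'$ denotes the set of markers of a set $D$;
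- *idle* states that bring the total to $N$.

Blocks and markers use $514k\rho<0.26N$ states, so there is an idle state $s_0$. The assumptions are
$$A_i=\Sigma\setminus\bigcup_p(V_{i,p}\cup L_p),\qquad i=1,\dots,m'.$$

*b) Hidden data:* A *cell* is a triple $(p,i,x)$ with $x\in L_p$. Independently for each $j\le n'$, chain $j$ has *stages* $r=1,\dots,\rho$, drawn in order.

Stage $r$ receives a cell $(p,i,x_{j,r})$, chosen uniformly among the cells whose block is not used by an earlier stage of chain $j$. There are at least $\Gamma$ such cells. The stage also receives a uniformly random $k$-element subset $D_{j,r}$ of $V_{i,p}$. We put $D_{j,0}=\emptyset$.

*c) The operator:* $\mathrm{Pre}(S)$ is the union of the conclusions of all rules whose premises $S$ satisfies.

| Rule | Premise | Conclusion |
|---|---|---|
| R1 | $S$ contains two terminals, or more than $k$ states of some $C'_p$ | $\Sigma$ |
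| R2 | $v\in S\cap C_p$ | $\{v'\}$ |
| R3 | $S$ contains more than $k$ states of $C_p$ | all $B_q$ with $q>p$ |
| R4 | $S$ contains more than $5k$ states of $C_p$ | $B_p$ |
| R5 | $x,y\in S\cap L_p$ with $x<y$ | $C_p\cup\{z\in L_p:z>y\}$ |
| $\mathrm H_{j,r}$ | $S\supseteq\{t_j,x_{j,r}\}\cup D_{j,r}\cup D'_{j,r-1}$ | $D_{j,r}\cup\{x_{j,r}\}$ |
| $\mathrm F_j$ | $S\supseteq\{t_j\}\cup D'_{j,\rho}$ | $\Sigma$ |

This operator is monotone, so it defines a game structure, the *positive instance*. The *negative instance* omits the rule $\mathrm F_{j^*}$, for an independent uniformly random index $j^*$.

*Claim 9:* In the positive instance, $\mathrm{Reach}(\{t_j\})=\Sigma$ for all $j$. In the negative instance, $s_0\notin\mathrm{Reach}(\{t_{j^*}\})$.

*Proof:* In the positive instance, let $Y=\mathrm{Reach}(\{t_j\})$ and suppose $D'_{j,r-1}\subseteq Y$. The set $E=(D_{j,r}\cup\{x_{j,r}\})\setminus Y$ misses the assumption named in the cell of stage $r$, and $E\subseteq\mathrm{Pre}(Y\cup E)$ by $\mathrm H_{j,r}$. So $E=\emptyset$ by (C2), and $D'_{j,r}\subseteq Y$ by R2 and (C1). By induction $D'_{j,\rho}\subseteq Y$, and $\mathrm F_j$ gives $Y=\Sigma$.

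In the negative instance, write $j=j^*$. It suffices to show that
$$Y=\{t_j\}\cup\bigcup_r\big(D_{j,r}\cup D'_{j,r}\cup\{x_{j,r}\}\big)$$
is closed. This set has at most $k$ states in each $C_p$ and each $C'_p$, and at most one in each $L_p$. Only R2 and the rules $\mathrm H_{j,r}$ apply to it, so (C1) holds.

Suppose $E$ violates (C2) for $A_i$. Then $E$ lies inside the blocks. Let $B_p$ be the first block it meets, and put $S=Y\cup E$. Rule R1 and the F rules do not apply to $S$, while R2 and the H rules produce no state of $E$. Rule R3 produces nothing in $B_p$, by the choice of $p$. Neither does R4, since $|S\cap C_p|\le4k+k$. So all of $E\cap B_p$ is produced by R5.

Rule R5 needs two states of $S\cap L_p$, so $E$ meets $L_p$. The least state of $E\cap L_p$ has at most one smaller state in $S\cap L_p$, so R5 does not produce it. This is a contradiction. ∎

*d) What a step reveals:* A queried set $S$ is *addressed to chain $j$* if $t_j\in S$ and R1 does not apply. The answer to any other query is independent of the hidden data.

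An addressed query *probes* the cell $(p,i,x)$ if all of the following hold:

- $p$ is the first index with $|S\cap C_p|>k$;
- $|S\cap C_p|\le5k$ and $|S\cap V_{i,p}|>3k$;
- $x$ is among the two least states of $S\cap L_p$.

Two different values of $i$ would force $|S\cap C_p|>6k-k$. A query therefore probes at most two cells.

We compare the actual run of an algorithm with an *ideal run*. There, each worker has a counter $c_j$ for each chain, initially $0$. If a query addressed to chain $j$ probes the cell of stage $c_j+1$, that stage is *found* and $c_j$ increases by one. Each query is then answered using only

- the rules R1–R5,
- the rules $\mathrm H_{j,r}$ with $r\le c_j$, and
- the rules $\mathrm F_j$ with $c_j=\rho$ that are present in the instance.

Between rounds, each counter is raised to its maximum over the workers. Chain $j$ is *completed* when some worker has $c_j=\rho$. An ideal run is cut off when it reaches the algorithm's bounds on steps, span or rounds.

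*Claim 10:* Suppose the number of workers times the span is at most $Q$. Suppose also that the ideal run on the positive instance completes chain $j^*$ with probability at most $1/10$. Then the algorithm cannot distinguish the positive from the negative instance with error at most $1/3$.

*Proof:* Consider a query $S$ addressed to chain $j$, and let $c_j$ be the worker's counter just before it. Call $S$ *lucky* if, for some stage $r>c_j$ with cell $(p,i,x)$, either

- $D'_{j,r}\subseteq S$, or
- $D_{j,r}\subseteq S$ and $|S\cap V_{i,p}|\le3k$.

If $S$ is not lucky, its ideal answer is correct. Indeed, the rules $\mathrm H_{j,r}$ with $r\ge c_j+2$ do not apply, and neither does $\mathrm F_j$ if $c_j<\rho$. It remains to consider the case where $\mathrm H_{j,c_j+1}$ applies but its cell $(p,i,x)$ is not probed. Then $x\in S$ and $|S\cap V_{i,p}|>3k$. So either an earlier $C_q$ has more than $k$ states of $S$, or $|S\cap C_p|>5k$, or $x$ has two smaller states in $S\cap L_p$. Accordingly R3, R4 or R5 already produces the conclusion of that rule.

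Now fix the algorithm's coins, $j^*$ and all the cells. In an ideal run, a query made while $c_j<r$ depends only on answers computed without $D_{j,r}$. Conditional on the history of that query, $D_{j,r}$ is thus still uniform. It lies in a given set of at most $3k$ states of $V_{i,p}$ with probability at most $(3/4)^k$. The same bound holds for the event $D'_{j,r}\subseteq S$, since $|S\cap C'_p|\le k$. Hence an ideal run contains a lucky query with probability at most $2Q\rho(3/4)^k\le1/20$.

So on each instance the actual and ideal runs differ with probability at most $1/20$. The two ideal runs agree unless chain $j^*$ is completed. The acceptance probabilities on the two instances therefore differ by at most $1/20+1/10+1/20<1/3$. ∎

Call a stage *quick* for a worker if the worker finds it within the first $\lfloor\Gamma/80\rfloor$ queries that it addresses to the chain after finding the preceding stage. For the first stage, we count from the start of the run.

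Until a worker finds a stage, its ideal answers do not use that stage or later ones of the chain. Consequently, if the stage's cell is still uniform on at least $\Gamma$ values when the count begins, then
$$\Pr[\text{the stage is quick}]\le\frac{2\cdot\Gamma/80}{\Gamma}=\frac1{40}.\tag{4}$$

## APPENDIX IV
## PROOF OF THEOREM 7

*Proof:* Use Appendix III with $n'=n$, $m'=m$ and $Q=nmN^2$, and let $G_j=\{t_j\}$. Then $k=\Theta(\log(mN))$, and $\rho\ge1$ if $c$ is small enough.

By R1 we have $\mathrm{Pre}(\Sigma)=\Sigma$. Claims 9 and 1(b) then show that $W=\Sigma$ in the positive instance and $s_0\notin W$ in the negative instance.

Suppose an algorithm takes at most $n\rho\Gamma/3200\le Q$ steps. Since only the total number of steps matters, we may assume that it has one worker. Consider its ideal run on the positive instance, which is independent of $j^*$.

Fix the coins, the other chains and the earlier stages of a given chain. Then (4) applies to the next stage of that chain. By Markov's inequality, the probability that at least $\rho/2$ stages of chain $j^*$ are quick is at most $1/20$.

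If fewer are quick and chain $j^*$ is completed, then more than $\rho\Gamma/160$ queries are addressed to it. At most $n/20$ chains receive that many, so this has probability at most $1/20$.

By Claim 10, the algorithm fails. A correct algorithm therefore needs more than $n\rho\Gamma/3200=\Omega(nmN^2/\log(mN))$ steps. ∎

## APPENDIX V
## PROOF OF THEOREM 8

*Proof:* Use Appendix III with $n'=1$, $m'=n$ and $Q=PnN^2$. Then $k=\Theta(\lambda)$, and $\rho\ge1$ if $c$ is small enough.

*a) Exchanging the players:* Put
$$f(S)=\mathrm{Pre}(S\cup\{t_1\})\cup\{t_1\},\qquad\mathrm{Pre}^*(S)=\Sigma\setminus f(\Sigma\setminus S).$$
Consider the GR(1) game with the monotone operator $\mathrm{Pre}^*$, the trivial assumption, and the guarantees $A_1,\dots,A_n$. Each guarantee has at least $N/2$ states. Write $W^*$ and $\mathrm{Reach}^*$ for the winning sets in this structure. Since (C2) is vacuous here, $\mathrm{Reach}^*(S)$ is the least $X\supseteq S$ with $\mathrm{Pre}^*(X)\subseteq X$.

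We show that $W^*=\Sigma\setminus\mathrm{Reach}(\{t_1\})$. Note that a set is closed in the original game and contains $t_1$ exactly when it satisfies (C1) and (C2) with $f$ in place of $\mathrm{Pre}$.

First let $Y=\mathrm{Reach}(\{t_1\})$ and $Z=\Sigma\setminus Y$. Then $Z\subseteq\mathrm{Pre}^*(Z)$. Put $X=\mathrm{Reach}^*(A_i\cap\mathrm{Pre}^*(Z))$ and $E=Z\setminus X$. The set $E$ misses $Y\cup A_i$, and
$$E\subseteq\Sigma\setminus X\subseteq f(\Sigma\setminus X)\subseteq f(Y\cup E).$$
So $E=\emptyset$ for every $i$, and $Z\subseteq W^*$ by Claim 1(b).

Conversely, let $Y=\Sigma\setminus W^*$. Claim 1(b) gives $\mathrm{Pre}^*(W^*)=W^*$, so $f(Y)=Y$. Suppose $E\subseteq W^*\setminus A_i$ and $E\subseteq f(Y\cup E)$. Then $X=W^*\setminus E$ contains $A_i\cap\mathrm{Pre}^*(W^*)$ and satisfies $\mathrm{Pre}^*(X)\subseteq X$. Hence $W^*\subseteq X$, that is, $E=\emptyset$. Thus $Y$ is closed and contains $t_1$, so $\mathrm{Reach}(\{t_1\})\subseteq Y$.

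Deciding whether $s_0\in W^*$ therefore distinguishes the two instances. Each evaluation of $\mathrm{Pre}^*$ takes one evaluation of $\mathrm{Pre}$.

*b) Progress in a round:* Suppose an algorithm has $R\le\rho/(2k)$ rounds and span at most $\rho\Gamma/320$. Then $P$ times the span is at most $Q$. Consider its ideal run on the positive instance.

Fix a round, and let $r$ be the common counter at its start. The run so far is determined by the coins and the stages up to $r+1$, and we condition on these. Fix a worker. For each later stage, (4) bounds the probability that it is quick for this worker in this round, even when all preceding stages are given. So the probability that at least half of the $u$ stages $r+2,\dots,r+u+1$ are quick is at most $2^u40^{-u/2}\le2^{-u}$.

A union bound over the rounds, the workers and all $u\ge k$ shows that one of these events occurs with probability at most $2PR\,2^{-k}\le1/10$.

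Suppose none occurs. A round that advances the counter by $u+1$, with $u\ge k$, then has a worker that takes more than $u\Gamma/160$ steps. Every other round advances the counter by at most $k$. If the chain were completed, the values $u$ of the rounds of the first kind would sum to at least $\rho-Rk\ge\rho/2$. The span would then exceed $\rho\Gamma/320$, contrary to our assumption.

So the chain is completed with probability at most $1/10$, and the algorithm fails by Claim 10. Since $\rho/(2k)=\Omega(N/\lambda^2)$ and $\rho\Gamma=\Omega(nN^2/\lambda)$, the theorem follows. ∎

## REFERENCES

[1] S. Dathathri and R. M. Murray, "Decomposing GR(1) games with singleton liveness guarantees for efficient synthesis," arXiv:1709.07094, 2017.

[2] R. Bloem, B. Jobstmann, N. Piterman, A. Pnueli, and Y. Sa'ar, "Synthesis of Reactive(1) designs," *J. Comput. Syst. Sci.*, vol. 78, no. 3, 2012.

[3] Y. Kesten, N. Piterman, and A. Pnueli, "Bridging the gap between fair simulation and trace inclusion," *Inf. Comput.*, vol. 200, no. 1, 2005.

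[4] A. Browne, E. M. Clarke, S. Jha, D. E. Long, and W. Marrero, "An improved algorithm for the evaluation of fixpoint expressions," *Theor. Comput. Sci.*, vol. 178, 1997.

[5] K. Chatterjee, W. Dvořák, M. Henzinger, and V. Loitzenbauer, "Conditionally optimal algorithms for generalized Büchi games," arXiv:1607.05850, 2016.

[6] M. Jurdziński, M. Paterson, and U. Zwick, "A deterministic subexponential algorithm for solving parity games," *SIAM J. Comput.*, vol. 38, no. 4, 2008.

[7] K. Chatterjee, M. Henzinger, and V. Loitzenbauer, "Improved algorithms for parity and Streett objectives," arXiv:1410.0833.

[8] K. Chatterjee, W. Dvořák, M. Henzinger, and A. Svozil, "Quasipolynomial set-based symbolic algorithms for parity games," arXiv:1909.04983.

[9] M. Jurdziński, R. Morvan, and K. S. Thejaswini, "Universal algorithms for parity games and nested fixpoints," arXiv:2001.04333.

[10] A. Arnold, D. Niwiński, and P. Parys, "A quasi-polynomial black-box algorithm for fixed point evaluation," in *Proc. CSL*, LIPIcs vol. 183, 2021.

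[11] P. Parys, "Some results on complexity of μ-calculus evaluation in the black-box model," *RAIRO Theor. Inform. Appl.*, vol. 47, no. 1, pp. 97–109, 2013.
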